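# Nonparametric comparison of additive quantile curves: the parametric rate and computational barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the equality of two additive quantile curves with a fixed number $d$ of predictors and components of Hölder smoothness $s>3/2$. The design densities are bounded above and below. The errors are independent of the predictors, and their unknown densities are only assumed bounded, and bounded below near the quantile. For every $d$ we construct a Kolmogorov-Smirnov test that detects alternatives at the rate $n^{-1/2}$. A polynomial-time version keeps this rate if $d<4s/3$, and beats the estimation rate $n^{-s/(2s+1)}$ by a power of $n$ if $d<2s+2$. For U-statistics of order up to a small power of $n$, we prove that separation at the parametric rate fails if $d>(4s+1)/3$, and that no power of $n$ is gained over the estimation rate if $d\ge 2s+2$. Under the standard hardness assumption for noisy XOR, the best exponent of any polynomial-time test tends to $s/(2s+1)$ as $d$ grows.

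Keywords and Phrases: nonparametric analysis of covariance, quantile regression, additive models, statistical-computational gap

## 1 Introduction

Deciding whether two populations respond in the same way to a set of predictors is a classical task. For conditional means, nonparametric tests were developed by Hall and Hart (1990), Delgado (1993) and Neumeyer and Dette (2003), among others. For conditional quantiles, Sun (2006) and Dette et al. (2011a) studied $L^2$-type statistics. Dette et al. (2011b) integrated the difference of two estimated curves and obtained power against alternatives of order $n^{-1/2}$. They work with one predictor and a conditional distribution function with three derivatives. Their Remark 3.6 warns that, with four or more predictors, the curves are usually estimated too poorly for the comparison to be useful.

This raises the question of whether the precision of estimation really limits the precision of comparison. Additive models are a natural place to ask it, because they can be estimated at the univariate rate $n^{-s/(2s+1)}$ in every dimension [see Stone (1985), De Gooijer and Zerom (2003) or Horowitz and Lee (2005)]. The closest root-$n$ results concern residual empirical processes and assume a smooth or Hölder continuous error density [see Neumeyer and Van Keilegom (2010) and, for additive models, Müller et al. (2012)]. That assumption makes the effect of the estimation error nearly linear, so that it averages out. With a merely bounded density the argument is unavailable.

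We study the question in the additive location model, without smoothness of the error or design densities, for $s>3/2$. The parametric rate turns out to be attainable in every dimension. The reason is that an oscillation of the error density which is strong enough to bias the test can also be used to improve the estimate of the curve. Using it requires a rank-one tensor approximation, and here the dimension enters as a computational cost. Our polynomial-time test has the parametric rate for $d<4s/3$, and we prove a barrier for U-statistics when $d>(4s+1)/3$. For large fixed $d$, a reduction from noisy XOR shows that, if that problem is hard, efficient comparison is essentially no more precise than estimation.

Several tools come from elsewhere. Reductions as a source of statistical lower bounds were used by Berthet and Rigollet (2013) and Ma and Wu (2015). Hiding a periodic perturbation of a Gaussian law by rejection sampling is an idea from Bruna et al. (2021). Our spectral step is tensor unfolding [Richard and Montanari (2014), Montanari and Sun (2018)]. The bound for U-statistics follows the low-degree method [Hopkins (2018), Brennan et al. (2021)].

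Section 2 defines the process, Section 3 states the results, and Section 4 specializes them to $s=2$. All proofs are in the appendix [see Section 5].

## 2 A process built from recalibrated quantile estimates

We observe two independent i.i.d. samples
$$Y_{ij}=q_j(X_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,2,$$
where $X_{ij}\in[0,1]^d$, and $\varepsilon_{ij}$ is independent of $X_{ij}$ and has $p$-quantile $0$. The design and error distributions are unknown and may differ between the samples. We test $H_0:q_1=q_2$ and measure deviations by
$$\|h\|_*=\sup_{t\in[0,1]^d}\Big|\int_{[0,t]}h(x)\,dx\Big|.$$
The test rejects for large values of $\sup_t|S_t|$, where
$$S_t=\int_{[0,t]}(\hat q_1-\hat q_2)(x)\,dx .$$

We define $\hat q$ for one sample and drop the index $j$. Let $F$ and $f$ be the distribution function and density of the error. If a fit $u$ has error $Z=u-q$, its residuals have distribution function $EF(\cdot+Z(X))$. The aim is to bring this close to the simple shift $F(\cdot+EZ(X))$.

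Put
$$m=\lceil n^{1/(2s+1)}\rceil,\qquad \rho=m^{-s},\qquad \Lambda=m\rho\log n,\qquad \theta=n^{-\nu}.$$
The small constant $\nu>0$ and a target accuracy $\eta$ are chosen in Section 5.1. The sample is split into a bounded number of blocks of equal size. Every step and every round uses new blocks.

**Step 1 (pilot).** Compute the additive fit $u=\sum_k u_k(x_k)$ of Lemma 5.1, and set $r=\rho\log^2n$.

**Step 2 (recalibration).** While $r>\eta$, perform the following round. Define frequencies by
$$\omega_0=\eta/r^2,\qquad a_l=\min(1,\omega_lr),\qquad \Delta_l=\theta a_l/r,\qquad \omega_{l+1}=\omega_l+\Delta_l,$$
and let $\bar l$ be the first index with $\omega_{\bar l}\ge1/\eta$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi_l(\xi)=\chi((\xi-\omega_l)/\Delta_l)$ and
$$\psi_l(y)=\frac{\omega_l}{2\pi\Delta_l}\int\frac{\chi_l(\xi)-\chi_{l+1}(\xi)}{\mathrm i\xi}\,e^{\mathrm i\xi y}\,d\xi .$$

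From one block form the grid $\mathcal Z=\{Y_i+j\eta: j\in\mathbb Z,\ |j|\eta\le\log n\}$. For each $l<\bar l$ and $z\in\mathcal Z$, divide $[0,1]$ into $N=\lceil\Lambda\omega_l/(\theta a_l)\rceil$ equal cells. Map an observation to the cell indices $I=(I_1,\dots,I_d)$ of $X$ and the number
$$\zeta=\psi_l(z+u(X)-Y).$$
If $d\ge2$, use two further blocks to compute vectors $\hat v_1,\dots,\hat v_d\in\mathbb C^N$ with entries of modulus one, by one of two methods.

- *Exhaustive alignment.* Maximize the real part of the sample mean of $\zeta\prod_k\overline{\hat v_k(I_k)}$ over all vectors whose entries are $n$th roots of unity.
- *Spectral alignment.* For each $k$, form from the two blocks the $N\times N^{d-1}$ matrices $M,M'$ of cell sums of $\zeta$, with rows indexed by $I_k$. Let $\hat v_k$ be the entrywise phase of a leading eigenvector of $MM'^*+M'M^*$.

On a fourth block, let $T_k(j)$ be the mean of $\zeta\prod_{k'\ne k}\overline{\hat v_{k'}(I_{k'})}$ over the observations with $I_k=j$. For each $l$ keep the value $z_l$ of $z$ that maximizes $|T_1(1)|$. Call $l$ *active* if this maximum is at least $2\eta/a_l^2$.

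If no $l$ is active, go to Step 3. Otherwise take an active $l$, and choose the arguments of $T_k(1),\dots,T_k(N)$ so that neighbours differ by at most $\pi$. Subtract from $u_k$ the linear interpolant of the values
$$\{\arg T_k(j)-\arg T_k(1)\}/\omega_l$$
at the cell midpoints, extended constantly at both ends. Then replace $r$ by $\sqrt\theta\,r$.

**Step 3 (intercept).** Add to $u$ the empirical $p$-quantile of the residuals $Y-u(X)$.

**Step 4 (linear correction).** Let $W=\arctan(u(X)-Y)$. Let $\hat W$ be its least squares fit by additive step functions with $\lceil\sqrt n\rceil$ equal cells per coordinate, and let $\bar W$ be its sample mean. With $\hat c$ the sample mean of $\{1+(u(X)-Y)^2\}^{-1}$, set
$$\hat q=u-(\hat W-\bar W)/\hat c .$$

Only exhaustive alignment takes more than polynomial time.

## 3 Detection rates

We fix $p\in(0,1)$, $s>3/2$, $d\ge1$ and a constant $L$ that is sufficiently large in terms of $p$. The tests may depend on these constants. Both samples satisfy the following assumptions.

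(A) $q(x)=\sum_{k=1}^dq^{(k)}(x_k)$, and each component has Hölder norm of order $s$ at most $L$.

(B) The density of $X$ lies between $1/L$ and $L$ on $[0,1]^d$.

(C) $F(0)=p$, $f\le L$ on $\mathbb R$, and $f\ge1/L$ on $[-1/L,1/L]$.

A rate $\delta_n$ is *attainable* if for every $\alpha>0$ there are a constant $C$ and tests with the following property. For large $n$, the maximal error probability under $H_0$ plus the maximal error probability under $\|q_1-q_2\|_*\ge C\delta_n$ is at most $\alpha$. A polynomial-time test is a randomized algorithm that reads the data to polynomially many bits and runs in time polynomial in $n$, as in Ma and Wu (2015). We write
$$\delta_n(\beta)=n^{-(s+\beta)/(2s+1)},$$
so that $\beta=0$ gives the estimation rate and $\beta=1/2$ the parametric rate.

**Theorem 3.1** *Assume (A)–(C) with $s>3/2$.*

*(a) For every $d$ the rate $n^{-1/2}$ is attainable. More precisely, exhaustive alignment gives, uniformly over the model,*
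$$\sup_t\Big|S_t-\int_{[0,t]}(q_1-q_2)(x)\,dx\Big|=O_P(n^{-1/2}).$$

*(b) If $d<4s/3$, the same holds with spectral alignment, hence in polynomial time.*

*(c) For every $d$, the rate $\delta_n(\beta)$ is attainable in polynomial time whenever*
$$\beta<\min\Big\{\frac12,\ \frac{(2s+2-d)_+}{d+4}\Big\}.$$

The rate in (a) is optimal, since the model contains the normal shift problem.

The next result needs no complexity assumption. A *U-statistic of order $t$* is the average of a symmetric kernel over all $t$-subsets of the second sample. The kernel may depend on $n$ and, in an arbitrary way, on the whole first sample.

**Theorem 3.2** *Let $s>3/2$ and*
$$\frac{(2s+2-d)_+}{d+3}<\beta\le\frac12 .$$
*There are $c>0$ and mixtures $P_0,P_1$ of models satisfying (A)–(C), with uniform designs, such that the following holds for large $n$. Under $P_0$ we have $q_1=q_2$. Under $P_1$ the difference $q_2-q_1$ is a constant of exact order $\delta_n(\beta)$. Every $P_0$-square-integrable U-statistic $U$ of order at most $n^c$ satisfies*
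$$|E_1U-E_0U|\le n^{-c}\,(\operatorname{Var}_0U)^{1/2}.$$
*A value $\beta<1/2$ is allowed if $d>(4s+1)/3$, and every $\beta\in(0,1/2]$ is allowed if $d\ge2s+2$.*

To cover all efficient tests we use the noisy $d$-XOR problem. A sample consists of a uniformly random $d$-subset of $\{1,\dots,M\}$ and a label in $\{\pm1\}$. In the null case the labels are independent fair signs. In the planted case a hidden vector $\sigma^*$ is uniform on $\{\pm1\}^M$, and each label is the product of its entries over the subset, flipped independently with probability $1/4$.

(X$_d$) For no fixed $A<d/2$ does a randomized polynomial-time algorithm, given $\lfloor M^A\rfloor$ samples, distinguish the two cases with error sum at most $1/2$ for all large $M$.

Assumptions of this type go back to Feige (2002) and Alekhnovich (2003). See Kothari et al. (2017) for evidence and Bresler and Harbuzova (2026) for a recent account.

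**Theorem 3.3** *For $s>3/2$ and $\beta\in(0,1/2]$ there is $d_0=d_0(s,\beta)$ with the following property. If $d\ge d_0$ and (X$_d$) holds, then $\delta_n(\beta)$ is not attainable in polynomial time under (A)–(C), even if both designs are known to be uniform.*

**Remark 3.4** Suppose in addition that $f$ has bounded Hölder norm of order $\gamma\in(0,1]$. The pilot then already satisfies (5.4) below with error $O((\rho\log n)^{1+\gamma})$. So for $\gamma>1/(2s)$ Step 2 can be omitted, and $n^{-1/2}$ is attainable in polynomial time for all $d$. For $\gamma<1/(2s)$, multiply the second term of (5.9) by $b^\gamma$. The resulting densities have bounded Hölder norm and the shift has order $b^{1+\gamma}$, which exceeds $n^{-1/2}$ by a power of $n$ for small $\beta$. Under (X$_d$) the gap therefore persists for large $d$.

**Remark 3.5** Theorem 3.2 concerns a class of statistics. Such bounds are commonly read as evidence of computational hardness, but they do not imply it in general [see Błasiok et al. (2026)]. We do not decide the range $4s/3\le d\le(4s+1)/3$, which contains at most one integer, nor the gap between the denominators $d+3$ and $d+4$. Unlike Dette et al. (2011b), we assume errors independent of the predictors. Our critical values come from uniform bounds, not from a limit law.

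## 4 Twice differentiable curves

Table 1 lists the exponents $e$ of the rates $n^{-e}$ for $s=2$. Entries below $1/2$ hold up to an arbitrarily small change of the exponent.

Table 1: *Detection exponents for $s=2$.*

| | $d\le2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|---|
| attained without time limit | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| attained in polynomial time | 1/2 | 17/35 | 9/20 | 19/45 | 2/5 |
| barrier of Theorem 3.2 | none | none | 16/35 | 17/40 | 2/5 |

The barrier appears with four predictors. From six predictors on, it coincides with the rate at which the curves can be estimated.

## 5 Appendix: Proofs

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on the distributions in the model. An event has *overwhelming probability* if it fails with probability $O(n^{-A})$ for every $A$. Such bounds survive unions over polynomially many events. Notation introduced in a subsection is local to it.

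### 5.1 Proof of Theorem 3.1

Put $D=1$ for exhaustive alignment and $D=\max(1,d/2)$ for spectral alignment. Let
$$\eta=\delta_n(\beta),\qquad 0<\beta<\frac{s+1-D}{D+2},\qquad\beta\le\frac35 .$$
We show that, for sufficiently small $\nu\le1/10$,
$$\|\hat q-q\|_*=O_P(n^{-1/2}+\eta\log n).\tag{5.1}$$
For $D=1$ the fraction above is $s/3>1/2$. For $D=d/2$ it is $(2s+2-d)/(d+4)$, which exceeds $1/2$ exactly when $d<4s/3$. So (5.1) proves the theorem, except for (c) with $d\ge2s+2$. In that case $\beta<0$ in (c), and the pilot alone suffices.

We always condition on the blocks already used. Block sizes are of order $n$ and are written as $n$.

**Lemma 5.1** *An additive function $u$ can be computed in polynomial time such that, with probability tending to one, $u-q=\sum_kZ_k(x_k)$ with $\|Z_k\|_\infty\lesssim\rho\log n$ and $\operatorname{Lip}(Z_k)\lesssim\Lambda$.*

*Proof.* We use two stages, as Horowitz and Lee (2005) do. Both are linear programs.

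First minimize the empirical check loss over additive functions whose components are polynomials of degree $\lceil s\rceil-1$ on each of $m$ equal cells. The coefficients in the rescaled variable are bounded by a large constant. This class is bounded, has dimension $O(m)$ and approximates $q$ within $O(\rho)$. By (B) and (C), excess risk on it is comparable to squared $L^2$ distance from $q$. By symmetrization and contraction, the empirical process has modulus $O(\delta\sqrt m)$ on $L^2$ balls of radius $\delta$. The minimizer $u^\circ$ therefore satisfies $\|u^\circ-q\|_2=O_P(\rho)$ [van der Vaart and Wellner (1996), Theorem 3.4.1].

Centred components are orthogonal under Lebesgue measure. After moving constants between the $q^{(k)}$, we may thus assume $\|u_k^\circ-q^{(k)}\|_2\le\rho\sqrt{\log n}$ for all $k$.

On a new block, for each $k$ and each cell, fit a polynomial in $X_k$ of the same degree to $Y-\sum_{k'\ne k}u^\circ_{k'}(X_{k'})$ by check loss. Let $\pi$ be the Taylor polynomial of $q^{(k)}$ on the cell, let $v$ be a polynomial with supremum norm one there, and let $t=\rho\log n$. By (B), the expected derivative of the loss at $\pi+tv$ in direction $v$ is
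$$E\big[v(X_k)\{F(tv(X_k))-p\}\mid\text{cell}\big]+O(\rho\sqrt{\log n})\gtrsim t .$$
Each cell contains of order $n/m\asymp\rho^{-2}$ observations, and the derivatives form a bounded VC-type class. Their empirical means therefore deviate by $O(\rho\sqrt{\log n})$, uniformly in $v$ and the cell.

By convexity the fit is within $t$ of $\pi$. By Markov's inequality for polynomials, its derivative is within $O(mt)$ of that of $q^{(k)}$. Adding a linear function of size $O(t)$ on each cell removes the jumps. □

Now consider a round, so that $\eta<r\le\rho\log^2n$. Our restrictions give $n\eta\ge n^{1/3}$ and $\Delta_l\ge\theta\eta/r^2\ge n^{1/10}$ for large $n$. The function $\chi_l-\chi_{l+1}$ is supported in $[\omega_l,\omega_l+3\Delta_l]$, and integration by parts gives
$$|\psi_l(y)|\le C_j(1+\Delta_l|y|)^{-j}\quad\text{for every } j.\tag{5.2}$$
Put $G_l=\psi_l*f$ and $A_l=\|G_l\|_\infty$. We use Bernstein's inequality $\|h'\|_\infty\le\Omega\|h\|_\infty$ for bounded functions with spectrum in $[-\Omega,\Omega]$.

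**Lemma 5.2** *If $A_l\le4\eta/a_l^2$ for all $l<\bar l$, then on every interval of length $2r$ the function $F$ is within $O(\eta\log n)$ of an affine function.*

*Proof.* Let $k_l$ be the kernel with Fourier transform $1-\chi_l(|\xi|)$. Since $|k_l(y)|\lesssim\min(\omega_l,|y|^{-1},\Delta_l^{-1}y^{-2})$, we have $\|k_l\|_1\lesssim\log n$. Telescoping gives
$$F=k_0*F+2\sum_{l<\bar l}\frac{\Delta_l}{\omega_l}\operatorname{Re}G_l+(F-k_{\bar l}*F).$$

The first term has second derivative $(k_0*f)'=O(\omega_0\log n)$, and $\omega_0r^2=\eta$.

Being Lipschitz, $F$ is within $O(\eta)$ of a bounded function with spectrum in $[-1/\eta,1/\eta]$. Convolution with $k_{\bar l}$ reproduces that function, so the last term is $O(\eta\log n)$.

If $\omega_lr\ge1$, then $\|G_l\|_\infty\le4\eta$. Otherwise $r^2\|G_l''\|_\infty\lesssim a_l^2A_l\le4\eta$. Finally, $\sum_l\Delta_l/\omega_l\lesssim\log(\omega_{\bar l}/\omega_0)\lesssim\log n$. □

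**Lemma 5.3** *Let $d\ge2$. Suppose that all values of $I\in\{1,\dots,N\}^d$ have probability $\asymp N^{-d}$, that $|\zeta|\lesssim1$ and $E(|\zeta|^2\mid I)\lesssim w$, and that*
$$E(\zeta\mid I)=A\{V(I)+O(\tau)\},\qquad V(I)=\prod_kv_k(I_k),\qquad |v_k(j)|=1,$$
*where $A>0$ and $1/n\le\tau\le\theta$. Suppose also that $\epsilon=(wN^D/n)^{1/2}$ satisfies $\epsilon\le w\le1$ and $\epsilon\lesssim\theta\tau^2A$. Then, with overwhelming probability, there are constants $c_k$ of modulus one such that*
$$\frac1N\sum_j|\hat v_k(j)-c_kv_k(j)|^2\lesssim\tau^2,\qquad k=1,\dots,d .$$

*Proof.* Note that $N^D/n=\epsilon^2/w\le\epsilon$.

*Exhaustive alignment.* There are at most $n^{dN}$ candidate products $\tilde V$. By Bernstein's inequality for sums, all empirical criteria are within $O(\epsilon\log^2n)$ of their means. Moreover, in the norm of $L^2(P)$,
$$\operatorname{Re}E\,\zeta\,\overline{(\tilde V-V)}=-\tfrac A2\|\tilde V-V\|^2+O(A\tau\|\tilde V-V\|).$$
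Some candidate is within $O(1/n)$ of $V$. The maximizer therefore satisfies
$$\|\hat V-V\|^2\lesssim\tau^2+\epsilon\log^2n/A\lesssim\tau^2.$$
The same bound holds under the uniform distribution, where
$$1-\prod_k\Big|\frac1N\sum_j\hat v_k(j)\overline{v_k(j)}\Big|\le\tfrac12\|\hat V-V\|^2.$$
Each factor is thus $1-O(\tau^2)$, which is the claim.

*Spectral alignment.* Here $D=d/2$. Take $k=1$, multiply $M$ and $M'$ by $N^{d/2}/n$, and let $\bar M$ be their common mean. We use the matrix Bernstein inequality [Tropp (2012)]: if $X_i$ are independent centred matrices of polynomial size, $\|X_i\|\le R$, and both $\|\sum EX_iX_i^*\|$ and $\|\sum EX_i^*X_i\|$ are at most $v$, then $\|\sum X_i\|\lesssim(\sqrt v+R)\log^2n$ with overwhelming probability.

Write $\|\cdot\|_c$ for the largest Euclidean norm of a column. Since $\|\bar M\|\lesssim A$, the inequality gives
$$\|M'\|\lesssim A+\big\{(wN^{d-1}/n)^{1/2}+\epsilon\big\}\log^2n,\qquad \|M'\|_c\lesssim A+\epsilon\log^2n\lesssim A .$$
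For a fixed $N\times N^{d-1}$ matrix $B$, the two variance terms of $(M-\bar M)B^*$ are $O(w\|B\|_F^2/n)$ and $O(wN\|B\|^2/n)$. As $\|B\|_F^2\le N\|B\|^2$,
$$\|(M-\bar M)B^*\|\lesssim\big\{(wN/n)^{1/2}\|B\|+\epsilon\|B\|_c\big\}\log^2n .$$
Apply this with $B=M'$, and apply its analogue for $M'-\bar M$ with $B=\bar M$. Since $(wN/n)^{1/2}(wN^{d-1}/n)^{1/2}=\epsilon^2$, we obtain
$$\|MM'^*-\bar M\bar M^*\|\lesssim\epsilon A\log^4n\lesssim\tau A^2 .$$

Next,
$$A^{-2}\bar M\bar M^*=\operatorname{diag}(v_1)\,Q\,\operatorname{diag}(v_1)^*+O(\tau)$$
in operator norm, where $Q$ is symmetric with all entries $\asymp1/N$. Its unit Perron vector $\pi$ has entries $\asymp N^{-1/2}$. For a small constant $c>0$, the matrix $Q-c\pi\pi^T$ is still entrywise positive with Perron vector $\pi$. Hence $Q$ has spectral gap at least $c$.

By the Davis-Kahan theorem, the computed unit eigenvector is within $O(\tau)$ of $c_1\operatorname{diag}(v_1)\pi$. The inequality $\big|x/|x|-y/|y|\big|\le2|x-y|/|y|$ completes the proof. □

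**Lemma 5.4** *Suppose that at the start of a round $Z=u-q$ satisfies*
$$\sum_k\operatorname{osc}(Z_k)\le r,\qquad\operatorname{Lip}(Z_k)\lesssim\Lambda,\qquad\|Z\|_\infty\lesssim1.\tag{5.3}$$
*With overwhelming probability, either no index is active and the hypothesis of Lemma 5.2 holds, or the updated fit satisfies (5.3) with $\sqrt\theta\,r$ in place of $r$.*

*Proof.* Fix $l$, and put $\tau=\theta a_l$ and $w=1/\Delta_l$. Then $1/n\le\tau\le\theta$ and $\eta\le w\le1$. By (5.2) and (C), $|\zeta|\lesssim1$ and $E(|\zeta|^2\mid X)\lesssim w$.

*The noise level.* Since $\eta/r^2\le\omega_l\le1/\eta$ and $D\ge1$,
$$wN^D\lesssim\theta^{-1-D}\Lambda^D\max(r,1/\omega_l)\max(\omega_l,1/r)^D\le\theta^{-1-D}\Lambda^Dr\eta^{-D}.$$
It follows that
$$\epsilon^2/\eta^2\lesssim\theta^{-1-D}(\log n)^{D+2}\,m^{(D+2)\beta-(s+1-D)}.$$
The exponent of $m$ is negative. We choose $\nu$ so small that $\epsilon\le\theta^3\eta$. All $T_k(j)$ are then within $O(\epsilon\log^2n)=o(\theta\eta)$ of their conditional means.

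*The signal.* We have $E(\zeta\mid X)=G_l(z+Z(X))$, and $e^{-\mathrm i\omega_ly}G_l(y)$ has Lipschitz constant at most $3\Delta_lA_l$. Also $\Delta_lr=\tau$ and $\omega_l\Lambda/N\le\tau$. Let $x_j$ be the cell midpoints and put $A(z)=|G_l(z+Z(0))|$. For a constant $c$ of modulus one,
$$E(\zeta\mid X)=cA(z)\prod_ke^{\mathrm i\omega_lZ_k(x_{I_k})}+O(\tau A_l).$$
Whatever the alignment returns, therefore,
$$|T_1(1)|\le A(z)+o(A_l+\eta).$$
In particular, an active index has $A_l\ge\eta/a_l^2$.

*Good grid points.* Suppose that $A_l\ge\eta/a_l^2$ and $A(z)\ge A_l/2$. Then Lemma 5.3 applies if $d\ge2$. Given $I_k$, the other indices have a distribution comparable to the uniform one. So for every $d$ there are constants $c_k'$ of modulus one with
$$T_k(j)=A(z)\big\{c_k'e^{\mathrm i\omega_lZ_k(x_j)}+O(\tau)\big\}\quad\text{for all }k,j.\tag{$*$}$$

Still assuming $A_l\ge\eta/a_l^2$, choose $y$ with $|G_l(y)|\ge0.9A_l$. By (5.2), $P(|\varepsilon-y|\le1)\gtrsim\eta$. With overwhelming probability some response in the first block is therefore within $O(1)$ of $y$. Then $\mathcal Z$ contains a point within $\eta$ of $y-Z(0)$, and this point has $A(z)\ge3A_l/4$ because $\Delta_l\eta\le\theta$.

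By $(*)$ the maximum of $|T_1(1)|$ is at least $(3/4-o(1))A_l$. Consequently $A(z_l)\ge A_l/2$, and $l$ is active whenever $A_l>4\eta/a_l^2$. This proves the first alternative, and shows that $(*)$ holds at $z_l$ for every active $l$.

*The update.* Neighbouring values of $\omega_lZ_k(x_j)$ differ by $O(\tau)=o(1)$. Hence the chosen arguments satisfy
$$\{\arg T_k(j)-\arg T_k(1)\}/\omega_l=Z_k(x_j)-Z_k(x_1)+O(\tau/\omega_l).$$
The new oscillation is $O(\tau/\omega_l+\Lambda/N)=O(\theta r)$. The interpolant has size $O(r)$ and slope $O(\Lambda+N\tau/\omega_l)=O(\Lambda)$. □

*Proof of (5.1).* There are at most $2/\nu+1$ rounds, so the constants in (5.3) stay bounded. At termination either $r\le\eta$ or Lemma 5.2 applies. In both cases
$$\sup_y\big|EF(y+Z(X))-F(y+EZ(X))\big|\lesssim\eta\log n .\tag{5.4}$$
By the Dvoretzky-Kiefer-Wolfowitz inequality and (C), the error after Step 3 satisfies
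$$EZ(X)=O_P(n^{-1/2}+\eta\log n),\qquad\|Z\|_\infty=O_P(\rho\log^2n)=o_P(n^{-1/4}).$$

In Step 4, Taylor expansion gives
$$E(W\mid X)=c_0+c_1Z(X)+O(\|Z\|_\infty^2),\qquad c_1=E(1+\varepsilon^2)^{-1}\gtrsim1.$$
Since $\Lambda\to0$, this function is uniformly within $o_P(n^{-1/2})$ of the space of step functions. On that space $\|v\|_\infty^2\lesssim\sqrt n\|v\|_2^2$. By the matrix Bernstein inequality and (B), the empirical and Lebesgue $L^2$ norms are equivalent there, with probability tending to one. It follows that, uniformly in $t$,
$$\int_{[0,t]}(\hat W-c_0-c_1Z)\,dx=\sum_ib_i(t)\{W_i-E(W_i\mid X_i)\}+o_P(n^{-1/2}).$$
The weights depend only on the design, vanish at $t=0$, and satisfy $\sum_i\{b_i(t)-b_i(t')\}^2\lesssim\|t-t'\|/n$. The $W_i$ are bounded, so Hoeffding's inequality and Dudley's entropy bound show that the supremum of the sum is $O_P(n^{-1/2})$.

Finally, $\bar W=c_0+c_1EZ(X)+O_P(n^{-1/2})$ and $\hat c=c_1+o_P(n^{-1/4})$. Therefore $\|\hat q-q-EZ(X)\|_*=O_P(n^{-1/2})$, which gives (5.1). □

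### 5.2 Proof of Theorem 3.2

**The mixtures.** Let $\phi$ be the standard normal density and $z_p$ its $p$-quantile. Put $b=\delta_n(\beta)$, $\tau=\rho n^{-2\nu}$ and $K=\tau/b$. For small $\nu>0$ we have $n^\nu\le K\le\sqrt m$. Let $B$ be the centred cardinal B-spline of degree $\lceil s\rceil+1$, and set
$$g(x)=\tau\sum_{k,j}\xi_{kj}B(mx_k-j).$$
The $O(m)$ coefficients that matter are independent standard normal variables, conditioned on $\|\xi\|_\infty\le n^\nu$. The components of $g$ have Hölder norm $o(1)$.

Let $\psi$ be smooth and compactly supported, with $|\psi|\le\phi(z_p)/4$ and $\int_{-\infty}^0\psi\ne0$, and with a Fourier transform that vanishes at $0$ to a sufficiently high fixed order. A small multiple of a high derivative of a suitable bump function will do. Define the density
$$\phi(y)\{1+W(y)\}=\phi(y)+\psi((y-z_p)/b).$$
Its $p$-quantile differs from $z_p$ by an amount of exact order $b$.

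In both samples the response is $g(X)$ plus independent noise. The noise has density $\phi$, except in the second sample under $P_1$, where it has density $\phi(1+W)$. After the noise is centred at its quantile, these are models of the required kind.

**A labelled experiment.** Draw the first sample and $4n$ further observations, all with normal noise, and call these the data. Give the further observations conditionally independent labels $\ell_i\in\{\pm1\}$. Their means are $0$ in the null case and $W_i=W(Y_i-g(X_i))$ in the alternative. The observations with label $1$ form a second sample from $P_0$ or $P_1$, of independent size $N\sim\operatorname{Bin}(4n,1/2)$.

Let $U$ have kernel $h$ of order $t\le\sqrt n$, and assume without loss of generality that $E_0h=0$. Let $T$ be the sum of $h$ over all $t$-subsets with labels $1$. Then $E_0T=0$ and $E_1T=\mu E_1U$, where $\mu=E\binom Nt$.

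Given $g$ and the first sample, the second moment of a U-statistic decreases with the sample size. Also $E_0h^2\le\binom ntE_0U^2$, because all cross moments are nonnegative. Hence
$$E_0T^2\le\Big\{E\tbinom Nt^2+n^{3t}P(N<n)\Big\}E_0U^2\lesssim\mu^2E_0U^2 .$$
Here we used $P(N<n)\le e^{-n/2}$ and $\mu^{-2}E\binom Nt^2=E2^{|J\cap J'|}\le(1+t/(4n))^t$, where $J,J'$ are independent uniform $t$-subsets.

The statistic $T$ has degree at most $t$ in the labels, and the label monomials are orthonormal in the null case. The Cauchy-Schwarz inequality now gives
$$\frac{(E_1U)^2}{E_0U^2}\lesssim\sum_{1\le|J|\le t}E\mu_J^2,\qquad \mu_J=E\Big(\prod_{i\in J}W_i\,\Big|\,\text{data}\Big).\tag{5.5}$$

**Removing the observations outside $J$.** Let $\mathbf B$ be their spline design matrix. Outside an event of probability $e^{-cn/m}$, we have $\|\mathbf B\|^2\lesssim n/m$ and hence $\tau\|\mathbf B\|\le1$. Their responses can then be generated as
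$$\tau\mathbf BH+\mathcal N(0,\mathrm{Id}-\tau^2\mathbf B\mathbf B^T),\qquad H=\xi+\mathcal N(0,\mathrm{Id}).$$
By Jensen's inequality, conditioning on $H$ instead of these responses can only increase the second moment of $\mu_J$.

Given $H$, the vector $\xi$ has law $\mathcal N(H/2,\mathrm{Id}/2)$ conditioned on the cube. If $\|H\|_\infty\le n^\nu$, the cube has probability at least $1/2$ under that normal law. The new conditional expectation equals
$$\frac{E\big[\prod_{i\in J}\psi((Y_i-g(X_i)-z_p)/b)\mid H\big]}{E\big[\prod_{i\in J}\phi(Y_i-g(X_i))\mid H\big]},$$
where the expectations are over $g$ only. The denominator is the density of the observations in $J$ given $H$. It is at least $c^{|J|}$ wherever the numerator is nonzero.

Square the ratio, integrate against this density, and write the squared numerator with two independent copies of $g$. For $|J|=j$ this yields
$$E\mu_J^2\le4(Cb)^jE|R|^j+Ce^{-cn^{2\nu}},\qquad R=\int\Gamma\Big(\sum_kG_k(x_k)\Big)dx .\tag{5.6}$$
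Here $G_k(x)=K\sum_i\xi'_{ki}B(mx-i)$, with unconditioned independent standard normal coefficients, and
$$\Gamma(y)=\int\psi(v)\psi(v+y)\,dv=\int\gamma(\omega)e^{\mathrm i\omega y}d\omega.$$
The function $\gamma$ decays rapidly and vanishes to high order at $0$.

**Moments of $R$.** We claim that, for $j\ge2$,
$$\|R\|_j\lesssim j^d(mK)^{-d/2}K^{-1/2}.\tag{5.7}$$
The splines satisfy $\sum_iB(y-i)=1$ and $\sum_iiB(y-i)=y$, and boundedly many of them meet a given cell of length $1/m$. For $x,x'$ in the same cell, the Cauchy-Schwarz inequality therefore gives
$$\operatorname{Var}\{\omega G_k(x)-\omega'G_k(x')\}\gtrsim K^2\big\{(\omega-\omega')^2+(\omega^2+\omega'^2)m^2(x-x')^2\big\}.\tag{5.8}$$
Integrals over the $m$ cells split into boundedly many groups of independent variables. If they are bounded by $A$ and their second moments sum to $v$, Bernstein's inequality bounds the $L^j$ norm of their centred sum by $Cj(\sqrt v+A)$.

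Put $\varphi_k(\omega)=\int_0^1e^{\mathrm i\omega G_k(x)}dx$ and $\kappa=\lceil1/\nu\rceil$. By (5.8),
$$|E\varphi_k(\omega)|\le e^{-cK^2\omega^2}\lesssim n^{-1}|\omega|^{-\kappa},$$
and each cell contributes a second moment $O(m^{-2}(K|\omega|)^{-1})$. Thus
$$\|\varphi_k(\omega)\|_j\lesssim j(mK)^{-1/2}(1+|\omega|^{-\kappa}).$$
Let $\tilde\gamma=\gamma\prod_{k\ge2}\varphi_k$ and
$$\mathcal A=\int|\tilde\gamma|(1+|\omega|^{-\kappa})\,d\omega+\Big(\int|\tilde\gamma|^2|\omega|^{-1}d\omega\Big)^{1/2}.$$
Independence, Minkowski's inequality and the vanishing of $\gamma$ at $0$ give $\|\mathcal A\|_j\lesssim j^{d-1}(mK)^{-(d-1)/2}$.

Now condition on $G_2,\dots,G_d$ and write $R=\iint\tilde\gamma(\omega)e^{\mathrm i\omega G_1(x)}d\omega\,dx$. Its mean is $O(\mathcal A/n)$, and each cell contributes at most $\mathcal A/m$. To bound the second moment of a cell, use (5.8) and $2|\tilde\gamma(\omega)\tilde\gamma(\omega')|\le|\tilde\gamma(\omega)|^2+|\tilde\gamma(\omega')|^2$. Integration over $\omega'$ gives a factor $O(1/K)$, and integration over $x,x'$ gives $O(m^{-2}(K|\omega|)^{-1})$. The second moment is thus $O(\mathcal A^2/(mK)^2)$.

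Since $K\le\sqrt m$, the conditional $L^j$ norm of $R$ is $O(j\mathcal A/(K\sqrt m))$. This proves (5.7), and the case $j=1$ follows from $j=2$.

**Conclusion.** We have
$$nb\,(mK)^{-d/2}K^{-1/2}\asymp m^{\{2s+2-d-(d+3)\beta\}/2}\,n^{(d+1)\nu}\le n^{-c'}$$
for some $c'>0$ if $\nu$ is small. By (5.6) and (5.7), the sum in (5.5) is at most
$$4\sum_{j=1}^t(Ct^dn^{-c'})^j+C(4n+1)^te^{-cn^{2\nu}}.$$
This is bounded by a negative power of $n$ when $t$ is at most a sufficiently small power of $n$. □

### 5.3 Proof of Theorem 3.3

We transform a noisy XOR instance into two samples in polynomial time. Up to total variation distance $o(1)$, the null case will give a mixture of null models. The planted case will give a mixture of alternatives with a constant difference of exact order $\delta_n(\beta)$. Applying this construction with $\beta/2$ proves the theorem.

Given $M$ variables, put $m=\lfloor M/d\rfloor-1$ and $n=\lfloor m^{2s+1}\rfloor$. Name $d(m+1)$ of the hidden signs $\sigma^*_{kj}$, with $1\le k\le d$ and $0\le j\le m$. In the null case let these be fictitious independent signs.

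Choose $b\asymp\delta_n(\beta)$ with $|\cos(z_p/b)|\ge1/2$. Put $a=\pi b/2$, $\kappa=m^{-\beta/(2s)}$ and $\lambda=m^{\beta/2}$. Let $B$ be smooth, supported in $[0,1]$, with values in $[0,1]$, equal to $1$ on $[\kappa,1-\kappa]$, and with $j$th derivative $O(\kappa^{-j})$. The curve will be
$$g(x)=a\sum_{k=1}^d\sum_{j=1}^m\sigma_{kj}B(mx_k-j+1).$$
Its components have Hölder norm $O(b(m/\kappa)^s)=o(1)$. We first describe an ideal experiment and then implement it.

**The signs.** Draw independent $H_{kj}$ from the equal mixture of $\mathcal N(1,\lambda^2)$ and $\mathcal N(-1,\lambda^2)$. Call the cell $(k,j)$ *revealed* with probability $|\tanh(H_{kj}/\lambda^2)|$. Set $\sigma_{kj}=\operatorname{sign}H_{kj}$ on revealed cells and $\sigma_{kj}=\sigma^*_{kj}\sigma^*_{k0}$ on the others.

Then $E(\sigma_{kj}\mid H)=\tanh(H_{kj}/\lambda^2)$. By Bayes' formula, $\sigma$ is uniform and $H=\sigma+\mathcal N(0,\lambda^2\mathrm{Id})$. The pair $(\sigma,H)$ is independent of $\varsigma=\prod_k\sigma^*_{k0}$. A cell is revealed with probability $O(1/\lambda)=o(\kappa)$, so we may assume that at most $\kappa m$ cells are revealed.

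**Design points and phases.** Draw $5n$ independent uniform points $X$. If $X_k$ lies in cell $j$, put $t=(\pi/2)B(mX_k-j+1)$. The $k$th factor of $e^{\mathrm ig(X)/b}$ is then $\cos t+\mathrm i\sigma_{kj}\sin t$. Define a pair $(I_k,c_k)$ as follows.

- If the cell is revealed, take $(0,e^{\mathrm i\sigma_{kj}t})$.
- If it is not revealed and $t=\pi/2$, take $(j,\mathrm i)$.
- Otherwise take $(0,2\cos t)$ or $(j,2\mathrm i\sin t)$, with probability $1/2$ each.

Let $\ell$ be the label of a fresh XOR sample on the variables $(k,I_k)$, $k\le d$, and put $\zeta=\ell\prod_kc_k$. Then $|\zeta|\le2^d$. Given $X$, $\sigma^*$, $H$ and the revealed cells, $\zeta$ has mean $0$ in the null case and mean $\frac12\varsigma e^{\mathrm ig(X)/b}$ in the planted case.

**Responses.** Let $\mathbf B$ be the matrix of bump values at the design points. With probability tending to one, $a^2\lambda^2\|\mathbf B\|^2\lesssim m^{-\beta}$. So we can generate
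$$Y=a\mathbf BH+\mathcal N(0,\mathrm{Id}-a^2\lambda^2\mathbf B\mathbf B^T)$$
without knowing $\sigma$. Given $\sigma$, $\varsigma$ and the design, the variables $Y_i-g(X_i)$ are independent and standard normal.

The first $n$ observations form the first sample. Accept each remaining observation with probability
$$\frac12+2^{-d-1}\operatorname{Im}\big(e^{\mathrm iY/b}\,\bar\zeta\big),\tag{5.9}$$
and let the first $n$ accepted ones form the second sample. Averaged over $\zeta$, this probability is $1/2$ in the null case. In the planted case it is
$$\tfrac12\big\{1+2^{-d-1}\varsigma\sin((Y-g(X))/b)\big\}.$$
Since the sine is odd, the acceptance probability given $X$ is always $1/2$. The accepted design is therefore uniform, and there are enough accepted observations with probability tending to one.

In the null case both quantile curves equal $g+z_p$. In the planted case the second sample has independent noise with density $\phi(y)\{1+2^{-d-1}\varsigma\sin(y/b)\}$. Integration by parts gives
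$$\int_{-\infty}^{z_p}\phi(y)\sin(y/b)\,dy=-b\,\phi(z_p)\cos(z_p/b)+O(b^2).$$
Its quantile curve is thus shifted by a constant of exact order $b$. Assumptions (A)–(C) hold in both cases.

**Implementation.** The only step we cannot perform directly is requesting a label at a chosen $I$. Given the revealed cells, $I$ has an explicit product law $\pi$. If $z(I)$ counts the zero entries of $I$, then
$$\pi(I)\le m^{z(I)-d},\qquad P(I_k=0)\le3\kappa .$$
Put $J=\lceil4s(2s+1)/\beta\rceil$. Then $P(z(I)\ge J)\lesssim\kappa^J\le n^{-2}$. Conditioning all $5n$ tuples on $z(I)<J$ therefore costs $o(1)$ in total variation.

A fraction bounded away from zero of the given XOR samples have exactly one variable in each of the $d$ groups. Their tuples are uniform on $\{0,\dots,m\}^d$. Retain such a sample with probability
$$m^{d-J}\pi(I)\,1\{z(I)<J\}\le1 .$$
Retained tuples have the required law. For each of them, draw $X$ and the $c_k$ from their conditional law given $I$.

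The retention rate is of order $m^{-J}$, so $\lfloor M^{J+2s+2}\rfloor$ samples suffice with probability tending to one. All distributions used are explicit and can be sampled to polynomially many bits in polynomial time, with negligible total variation error. If $d>2(J+2s+2)$, a polynomial-time test that separates the resulting models with error sum at most $1/4$ contradicts (X$_d$). □
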